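# Audit Games with Arbitrary Resource Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In an audit game a defender commits to a randomized allocation of inspection resources and to a punishment rate. Blocki et al. (2015) solve the resulting non-convex program to additive error $2^{-l}$ in polynomial time, provided that the restrictions on the resources generate polynomially many coverage constraints. We improve this theorem in two directions.

First, we remove the condition. For all restrictions, and defender payoffs and costs of bounded magnitude, we reach error $\epsilon$ with $\epsilon^{-1/2}$ linear programs, up to a factor polynomial in the input length and $\log(1/\epsilon)$. The exponent $1/2$ is optimal under the Strong Exponential Time Hypothesis.

Second, we keep the running time polynomial in $l$ under a strictly weaker condition: the coverage constraints have a polynomial-size formula built from sums and maxima. The algorithm does not need to know the formula. The condition holds for all audit hierarchies and for all restrictions of bounded treewidth or clique-width.

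## 1 Introduction

An organization that audits its employees has two decisions to make. It must spread a limited number of inspectors over many possible violations, and it must set the penalty for those who are caught. Audit games (Blocki et al. 2013) model both decisions as a Stackelberg game. Deterrence depends on the product of inspection probability and penalty, so the defender's problem is not convex.

Blocki et al. (2015) allow several resources, each restricted to some of the targets. They describe the achievable inspection probabilities by a list $C$ of linear constraints. Their main theorem gives additive error $2^{-l}$ in time polynomial in the input length and $l$, provided that $C$ has polynomial size. This condition is fragile: adding one central auditor to a set of departmental auditors already makes $C$ exponential. For general restrictions they use a grid of $1/\epsilon$ punishment rates. Its guarantee assumes fixed bit precision and excludes a degenerate case.

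**Our Contributions.** Let $L$ be the input length. Let $\Lambda$ be the scale of the defender's payoffs and costs, defined in Section 2. It is at most $3$ when these lie in $[0,1]$. We prove three results about additive error $2^{-l}$.

1. For *every* set of restrictions, time $\mathrm{poly}(L,l)\sqrt{\Lambda 2^l}$ suffices (Theorem 1).
2. Under the Strong Exponential Time Hypothesis (SETH), time $\mathrm{poly}(L,l)\,2^{(1/2-\theta)l}$ does not suffice for any $\theta>0$, even when $\Lambda=2$ (Theorem 2).
3. Time polynomial in $L$, $l$ and $\mathrm{fs}(R)$ suffices, where $\mathrm{fs}(R)$ is the size of a smallest sum-and-maximum formula describing the coverage constraints (Theorem 3).

The first two results determine the best exponent in $1/\epsilon$, assuming SETH. The third contains the theorem of Blocki et al., because a list is a special kind of formula. It also covers natural families with exponentially many constraints. The degree of the polynomial in Theorem 3 is large, and we have not tried to reduce it.

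**Related Work.** The closest work is that of Blocki et al. (2013; 2015), which builds on the multiple-LP method of Conitzer and Sandholm (2006) and the allocation model of Korzhyk et al. (2010). Das et al. (2026) and Ebrahimi and Franceschetti (2026) study auditing in different models.

Our first algorithm linearizes bilinear terms on short intervals, in the spirit of McCormick (1976). Vavasis (1992) obtained the rate $\epsilon^{-1/2}$ for quadratic programs with one negative eigenvalue. The lower bound draws on the doubling of variables in roof duality (Hammer et al. 1984) and on the selection problem of Rhys (1970). Carstensen (1983) showed that parametric cuts can have exponentially many breakpoints.

Our second algorithm adapts Bernstein subdivision from root isolation (see Krandick and Mehlhorn 2006). Its analysis needs a bound on the breakpoints of a parametric problem. At bounded treewidth, polynomial bounds are known for weights of fixed degree (Fernández-Baca and Slutzki 1994; Eppstein 2015). In audit games the degree grows with the number of targets, so the appendix proves the bound we need. It borrows the use of Wronskians from Voorhoeve and van der Poorten (1975) and Koiran et al. (2015), and doubling inequalities from Roytwarf and Yomdin (1997). It also uses a monotonicity argument familiar from the Toda flow (Brockett 1991).

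## 2 The Audit Games Model

There are $n$ targets $t_1,\dots,t_n$ and $k<n$ resources. A set $R$ lists the forbidden resource–target pairs. Resource $j$ inspects $t_i$ with probability $p_i^j$, and the *coverage* of $t_i$ is $p_i=\sum_jp_i^j$. The *grid constraints* are
$$p_i^j\ge0,\qquad \sum_i p_i^j\le1,\qquad p_i\le1,\qquad p_i^j=0\ \text{ for }(j,i)\in R .$$
By the Birkhoff–von Neumann theorem, any solution can be converted in polynomial time into a lottery over allocations.

Let $\mathcal P$ be the set of coverage vectors. It is closed under lowering coordinates toward zero. Write $\Gamma(S)$ for the resources that can inspect some target in $S$, and $p(S)$ for the total coverage of $S$. By max-flow min-cut, a vector $p\in[0,1]^n$ lies in $\mathcal P$ exactly when
$$p(S)\le|\Gamma(S)|\quad\text{for every set }S\text{ of targets}.\tag{1}$$

The defender also chooses a punishment rate $x\in[0,1]$ and pays $ax$, where $a\ge0$. An attack on $t_i$ gives the attacker $U_A^u(t_i)-p_i(x+\Delta_i)$, where $\Delta_i\ge0$.

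**Equilibrium.** The optimal commitment is the best solution of $n$ programs, one for each target that the attacker may be induced to choose. We consider the program for $t_n$. Put $\delta_i=U^u_A(t_i)-U_A^u(t_n)$, so that $\delta_n=0$. Let $\Delta_D\ge0$ be the defender's gain from inspecting an attack on $t_n$. Up to a constant in the objective, the program is
$$P_n:\qquad\max\ \Delta_Dp_n-ax\quad\text{s.t.}\quad p_i(x+\Delta_i)-\delta_i\ge p_n(x+\Delta_n)\ \ \forall i,\quad p\in\mathcal P,\quad 0\le x\le1 .$$
For fixed $x$ this is a linear program. Its value is $\mathrm{val}(x)$, which is $-\infty$ if it is infeasible.

**Inputs.** The data are rational and have total length $L$. We set $\Lambda=1+\Delta_D+a$. To *solve $P_n$ to error $2^{-l}$* means to return an exactly feasible rational solution within $2^{-l}$ of the optimum, or to report correctly that none is feasible. In both algorithms, $\epsilon=2^{-l-1}$ and $\eta$ is the largest power of two not exceeding $\epsilon/\Lambda$.

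## 3 Fully Polynomial Time Approximation

We first dispose of very small rates and of the boundary of feasibility. We then show that the problem is almost linear on short intervals.

**Lemma 1.**

(a) If $0\le x\le x'\le1$ and $x'>0$, then $\mathrm{val}(x')\ge \mathrm{val}(x)-\Lambda(1-x/x')$. In particular, $P_n$ is feasible exactly when $\mathrm{val}(1)>-\infty$.

(b) If $P_n$ is feasible, then in time $\mathrm{poly}(L,l)$ we can find a feasible rate $x_0\ge2^{-\mathrm{poly}(L,l)}$ such that $\mathrm{val}(x)\le\max\{\mathrm{val}(0),\mathrm{val}(x_0)\}+\epsilon$ for all $x<x_0$.

*Proof.* (a) Multiply $p_n$ by $x/x'$ and use the rate $x'$. For $i\ne n$, the left side of the constraint does not fall and the right side does not rise. The objective loses at most $(\Delta_D+a)(1-x/x')$.

(b) Every feasible solution lies in the polytope $\Pi$ defined by the grid constraints, $0\le x\le1$, and
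$$p_i\Delta_i-\delta_i+x\ge p_n\Delta_n\quad\forall i .$$
By Cramer's rule, there is a computable power of two $\gamma=2^{-\mathrm{poly}(L)}$ such that each vertex of $\Pi$ has $x=0$ or $x\ge\gamma$.

Write a feasible solution with $x\le\eta\gamma$ as a convex combination of vertices. The vertices with positive $x$ have total weight at most $\eta$. The normalized combination of the others is feasible for $P_n$ at rate $0$, and its coverage of $t_n$ is at least $p_n-\eta$. Hence $\mathrm{val}(x)\le\mathrm{val}(0)+\epsilon$.

By (a), binary search finds the least feasible multiple $x_0$ of $\eta^2\gamma$ in $[\eta\gamma,1]$. A feasible $x\in(\eta\gamma,x_0)$ satisfies $1-x/x_0\le\eta$, so (a) finishes the proof. ∎

It remains to optimize over $[x_0,1]$ to error $\epsilon$. On this interval define
$$w(x)=\max_{p\in\mathcal P}\min_i\,\big(p_i(x+\Delta_i)-\delta_i\big),\qquad y(x)=\frac{w(x)}{x+\Delta_n}.$$
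Feasibility gives $w(x)\ge0$. Lowering $p_n$ to $y(x)$ in a maximizer shows that
$$\mathrm{val}(x)=\Delta_D\,y(x)-ax.\tag{2}$$

Fix a block $[\alpha,\beta]\subseteq[x_0,1]$ with $\beta-\alpha\le h\alpha$. Write $z^+=\max(z,0)$ and put
$$c_i=\Big(\frac{w(\alpha)+\delta_i}{\alpha+\Delta_i}\Big)^+\in[0,1],\qquad \hat w(t)=\max_{p\in\mathcal P}\min_i\big(p_i(\alpha+\Delta_i)+c_it-\delta_i\big).$$

**Lemma 2.** For $x=\alpha+t$ in the block,
$$\Big|\,y(x)-\frac{\hat w(t)-c_nt}{\alpha+\Delta_n}\Big|\le2h^2 .$$

*Proof.* Both $w(x)$ and $\hat w(t)$ lie in $[w(\alpha),w(\alpha)+t]$. Since $\mathcal P$ is closed downward, the two maxima are attained at
$$p_i=\Big(\frac{w(x)+\delta_i}{\alpha+\Delta_i+t}\Big)^+,\qquad \hat p_i=\Big(\frac{\hat w(t)+\delta_i-c_it}{\alpha+\Delta_i}\Big)^+ .$$

The numerator of $\hat p_i$ differs from that of $c_i$ by at most $t$. Thus $|\hat p_i-c_i|\le t/\alpha\le h$.

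The same bound holds for $p_i$. If $w(\alpha)+\delta_i<0$, then $c_i=0$ and $p_i\le t/\alpha$. Otherwise,
$$p_i-c_i=\frac{w(x)-w(\alpha)-c_it}{x+\Delta_i},$$
and the numerator lies in $[-t,t]$.

The $i$th terms in the definitions of $w(x)$ and $\hat w(t)$ differ by $(p_i-c_i)t$. Substituting each maximizer into the other problem therefore gives $|w(x)-\hat w(t)|\le ht$.

Finally, $y(x)=p_n$, so $y(x)(\alpha+\Delta_n)=w(x)-p_nt$. This differs from $\hat w(t)-c_nt$ by at most $2ht\le2h^2\alpha$. ∎

> **Algorithm 1**
>
> 1. Compute $x_0$, or report infeasibility. Take a power of two $h\in(\sqrt\eta/4,\sqrt\eta/2]$.
> 2. Cut each nonempty interval $[2^jx_0,2^{j+1}x_0]\cap[x_0,1]$, $j\ge0$, into $1/h$ equal blocks.
> 3. In each block, maximize $\Delta_D(\hat w(t)-c_nt)/(\alpha+\Delta_n)-a(\alpha+t)$ over $0\le t\le\beta-\alpha$. Evaluate $\mathrm{val}(\alpha+t)$ at the maximizer.
> 4. Return the best solution among these and the solution at rate $0$.

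**Theorem 1.** For every $R$, Algorithm 1 solves $P_n$ to error $2^{-l}$ in time $\mathrm{poly}(L,l)\sqrt{\Lambda2^l}$.

*Proof.* The maximization in Step 3 is one linear program in $t$, the grid variables, and a variable for $\hat w$. By Lemma 2 and (2), its maximizer loses at most $4\Delta_Dh^2\le\epsilon$ within the block. Lemma 1(b) accounts for another $\epsilon$. There are $O(h^{-1}\log(2/x_0))$ blocks. Each needs three linear programs of size $\mathrm{poly}(L,l)$. ∎

### 3.1 The Exponent 1/2 Is Optimal

SETH (Impagliazzo and Paturi 2001) implies that for no $\theta>0$ can satisfiability of $N$-variable CNF formulas be decided in time $2^{(1-\theta)N}$ times a polynomial in the formula length. We encode an assignment in the digits of the punishment rate, spending little more than $2N$ bits of accuracy.

Fix an integer $b\ge1$ and put $B=2^b$. Delete tautological clauses, pad so that $N=bm$, and split the variables into $m$ blocks of size $b$. An assignment is then a string of $m$ digits from $\{0,\dots,B-1\}$.

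Let $\kappa_i=(16B)^{-i}$, so that $B\sum_{i'>i}\kappa_{i'}\le\kappa_i/15$. For a string $d$ of length $j$, put $\mu(d)=\sum_{i\le j}\kappa_id_i$. When $j=m$ we call $\mu(d)$ a *codeword*. For two strings of length $j$, define
$$H(u,v;\lambda)=-(\lambda-\mu(u))(\lambda-\mu(v))-\tfrac12\sum_i\kappa_i^2(u_i-v_i)^2 .$$
Then $H(d,d;\lambda)=-(\lambda-\mu(d))^2$, and expanding gives
$$H=-\lambda^2+\lambda(\mu(u)+\mu(v))-\sum_{i\ne i'}\kappa_i\kappa_{i'}u_iv_{i'}-\tfrac12\sum_i\kappa_i^2(u_i^2+v_i^2).\tag{3}$$

**Lemma 3.** If $u,v,d$ have length $j$ and $|r|\le\kappa_j/8$, then
$$H(u,v;\mu(d)+r)\le-r^2-\tfrac14\sum_i\kappa_i^2\big((u_i-d_i)^2+(v_i-d_i)^2\big).$$

*Proof.* Put $\bar u=u-d$ and $\bar v=v-d$. The left side equals $H(\bar u,\bar v;r)$, which we expand by (3). Let $S=\sum_i\kappa_i^2(|\bar u_i|+|\bar v_i|)$. The term linear in $r$ is at most $S/8$. Grouping the cross terms by their smaller index bounds them by $S/15$. The entries are integers, so $S\le\sum_i\kappa_i^2(\bar u_i^2+\bar v_i^2)$. Since $1/8+1/15<1/4$, the claim follows. ∎

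A *test* consists of a length $j$, nonempty digit sets $D_1,\dots,D_j$, a center $c$ and a radius $\rho$. Its value at $x$ is
$$\rho^2+\max_{u,v\in D_1\times\dots\times D_j}H(u,v;x-c).$$

**Lemma 4.** Put $\sigma=\kappa_m/4$. For fixed $b$, we can construct in polynomial time a list of tests with the following properties.

- If the formula is satisfiable, some $x\in[0,1]$ gives every test value at most $0$.
- If it is unsatisfiable, every $x\in[0,1]$ gives some test value at least $\sigma^2$.

*Proof.* Let $T_j=(B-1)\sum_{j<i\le m}\kappa_i$. Every point of $[0,1]$ that is not a codeword lies in $(T_0,2)$ or in a gap
$$\mu(d)+\big(e\kappa_{j+1}+T_{j+1},\ (e+1)\kappa_{j+1}\big),$$
where $d$ has length $j<m$ and $0\le e\le B-2$. We use three kinds of tests.

- For each pair $(j,e)$, take a test of length $j$ that allows all digits. Its interval $(c-\rho,c+\rho)$ is the one in parentheses above.
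- Take a test of length $0$ with $(c-\rho,c+\rho)=(T_0,2)$.
- For each clause, take a test of length $m$ with $c=0$ and $\rho=\kappa_m/2$. Here $D_i$ consists of the digits for which block $i$ satisfies no literal of the clause.

Let $x$ be the codeword of a satisfying assignment. In a test $(j,e)$ we have $x-c=\mu(d)+r$, where $d$ is the assignment's prefix of length $j$ and $\rho\le|r|\le T_j\le\kappa_j/8$. By Lemma 3 the value is at most $0$. The test for $(T_0,2)$ has value $\rho^2-(x-c)^2\le0$. In a clause test, every allowed $u$ differs from the assignment. Lemma 3 then gives $H\le-\kappa_m^2/4=-\rho^2$.

Now let the formula be unsatisfiable. Suppose $x$ is within $\sigma$ of a codeword $\mu(d)$. Taking $u=v=d$ in the test of a clause that $d$ violates gives value at least $\kappa_m^2/4-\sigma^2\ge\sigma^2$. Otherwise $x$ lies in a gap or in $(T_0,2)$, at distance at least $\sigma$ from both ends. Taking $u=v$ equal to the prefix of that gap gives value at least $(\rho-|r|)(\rho+|r|)\ge\sigma^2$, where $r$ is the offset of $x$ from the midpoint. ∎

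**Theorem 2.** Assume SETH and let $\theta>0$. No algorithm solves $P_n$ to error $2^{-l}$ for all $R$ in time $\mathrm{poly}(L,l)\,2^{(1/2-\theta)l}$. This holds even when $\Delta_D=1$, $a=0$, and all payoffs lie in $[-4,4]$.

*Proof.* We may assume $\theta<1/2$. We turn the tests of Lemma 4 into a game.

*Binary variables.* In each test, represent $u_i$ by the indicators $[u_i\ge e]$ for the non-minimal $e\in D_i$. Represent $v_i$ by the indicators $[v_i\le e]$ for the non-maximal $e\in D_i$. Any function of one digit is affine in that digit's indicators. The digit $u_i$ has positive coefficients and $v_i$ has negative ones. By (3), $\rho^2+H$ is therefore a quadratic polynomial in the indicators, and its quadratic coefficients are nonnegative constants.

For each implication $z\Rightarrow z'$ between indicators of the same digit, subtract $Mz(1-z')$. A polynomially large $M$ makes every inconsistent setting negative for all $x\in[0,1]$. The quadratic coefficients remain nonnegative. We obtain
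$$F(z;x)=\sum_{|S|\le2}f_S(x)\prod_{i\in S}z_i ,$$
where each $f_S$ has degree at most $2$ and polynomially bounded coefficients. The positive part of $\max_zF$ equals the positive part of the test's value.

*The game.* Put $\pi(x)=(x+1)(x+2)(x+3)$. By partial fractions,
$$\frac{\xi f_S(x)}{\pi(x)}=\sum_{r=1}^3\frac{c_{S,r}}{x+r}.$$
Choose one inverse-polynomial $\xi>0$ so that all $|c_{S,r}|\le1/3$.

For each test and each $S$ with $|S|\le2$, create a resource $s_S$ and three targets. Target number $r$ has $\Delta=r$ and $\delta=c_{S,r}+(r-1)/3$. These three targets can be inspected exactly by the resources $s_{S'}$ of the same test with $S'\subseteq S$. Finally, add $t_n$ with a private resource, $\Delta_n=1$ and $U_A^u(t_n)=0$.

*Analysis.* At $p_n=1/3$, target $r$ of $S$ requires coverage
$$\frac{(x+1)/3+\delta}{x+r}=\frac13+\frac{c_{S,r}}{x+r}\in[0,2/3].$$
So the three targets of $S$ together require $1+\xi f_S(x)/\pi(x)$.

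In (1) we may enlarge a target set to contain all targets whose resources it already uses. Within one test, the sets to check thus correspond to families $\mathcal S$ closed under taking subsets. Such a family exceeds its capacity by $\xi\sum_{S\in\mathcal S}f_S(x)/\pi(x)$. The coefficients of pairs are nonnegative, so the largest excess of a nonempty family is $\xi\max_zF(z;x)/\pi(x)$.

Different tests use different resources. If the formula is satisfiable, $p_n=1/3$ is therefore feasible for some $x$. If it is not, then at each $x$ some constraint (1) is exceeded by at least $\xi\sigma^2/24$. Lowering $p_n$ by $\tau$ lowers each requirement by at most $\tau$. Hence every feasible solution has $p_n\le1/3-g$, where
$$g=\frac{\xi\sigma^2}{24n}\ge\frac{2^{-2(1+4/b)N}}{\mathrm{poly}} .$$
Here "poly" is a polynomial in the formula length.

Solving $P_n$ to error $2^{-l}\in[g/4,g/2)$ decides satisfiability. The assumed algorithm would do so in time $\mathrm{poly}\cdot2^{(1-2\theta)(1+4/b)N}$. For a large enough constant $b$ this contradicts SETH. ∎

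The same proof works for $0<a\le g/4$. It also applies to the whole game, by setting all defender payoffs to zero except for an inspected attack on $t_n$.

## 4 High-Precision Approximation

By Theorem 2, under SETH, a running time polynomial in $l$ requires some condition. We now give one that is much weaker than a short list of constraints.

A *formula* is a binary tree whose gates are $+$ and $\max$. A *coverage formula* for $R$ is a formula $\Phi$ whose leaves are variables $p_i$ or real constants, such that
$$p\in\mathcal P\iff\Phi(p)\le0\qquad\text{for all }p\in[0,1]^n .$$
Let $\mathrm{fs}(R)$ be the least number of leaves in a coverage formula.

If $\Delta_D=0$, then $x_0$ is optimal on $[x_0,1]$ by (2). So assume $\Delta_D>0$. For a target value $v$, put
$$q_i(x)=\frac{(v+ax)(x+\Delta_n)/\Delta_D+\delta_i}{x+\Delta_i},\qquad Q(x)=\prod_i(x+\Delta_i).$$
By (2), for $x\in[x_0,1]$ we have $\mathrm{val}(x)\ge v$ exactly when some $p\in\mathcal P$ satisfies $p\ge q(x)$. Equivalently, the curve $g_v(x)=(Q(x),Q(x)q(x))$ lies at $x$ in the cone
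$$\mathcal K=\{(z_0,z):\ z_0\ge0\text{ and }p\ge z\text{ for some }p\in z_0\mathcal P\}.$$

The coordinates of $g_v$ are polynomials of degree at most $n+1$. On an interval $I=[\alpha,\beta]$, write the curve in Bernstein form:
$$g_v(\alpha+t(\beta-\alpha))=\sum_{j=0}^{n+1}\binom{n+1}{j}t^j(1-t)^{n+1-j}\,b_j .$$
We say that $I$ *passes at level $v$* if the convex hull of the vectors $b_j$ meets $\mathcal K$. This is one linear program, obtained by replacing the bounds $1$ in the grid constraints by $z_0$. On $I$ the curve lies in this hull. So if $I$ fails, then $\mathrm{val}<v$ throughout $I$.

> **Algorithm 2**
>
> 1. Compute $x_0$, or report infeasibility. Record the better of the solutions at $0$ and $x_0$. If $\Delta_D=0$, return it.
> 2. Start with the single interval $[x_0,1]$. While intervals remain:
>    - evaluate $\mathrm{val}$ at their right endpoints and update the record;
>    - set $v$ to the record value plus $\epsilon$;
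>    - discard each interval that fails at level $v$ or has length at most $\eta x_0$;
>    - bisect the surviving intervals.
> 3. Return the record solution.

The algorithm never uses a formula. Formulas enter only in counting survivors. When the leaves of a formula are univariate polynomials, its output is piecewise polynomial. A *knot* is a point near which the output is not a single polynomial.

**Lemma 5.** A formula with $s$ leaves, each a real polynomial of degree at most $D$, has at most $(s+D)^{O(1)}$ knots.

Counting crossings gate by gate loses a factor of order $D$ at each level, which gives only a quasi-polynomial bound. The appendix proves the lemma.

**Lemma 6.** At most $(\mathrm{fs}(R)+n)^{O(1)}$ intervals survive each round.

*Proof.* Take a smallest coverage formula. Replace each variable $p_i$ by $\max(0,z_i)$ and each constant $c$ by $cz_0$. Let $\Psi(z_0,z)$ be the maximum of the result and the $n$ forms $z_i-z_0$.

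The function $\Psi$ is a maximum of finitely many linear forms, and $\Psi\le0$ on $\mathcal K$. Conversely, $\Psi\le0$ and $z_0>0$ imply membership in $\mathcal K$. By Lemma 5, $G=\Psi\circ g_v$ has $T\le(\mathrm{fs}(R)+n)^{O(1)}$ knots.

Consider a survivor $I=[\alpha,\beta]$ that contains no knot. On $I$, the function $G$ equals $f=\ell\circ g_v$ for one of the linear forms $\ell$. Since $\mathrm{val}(\beta)<v$, we have $f(\beta)>0$.

We claim that $f$ has a root in the closed complex disc with diameter $I$. This is the classical one-circle argument. Suppose there is no such root. Then
$$(1+t)^{n+1}f\Big(\frac{\alpha+\beta t}{1+t}\Big)=\sum_j\binom{n+1}{j}\ell(b_j)\,t^j$$
has leading coefficient $f(\beta)>0$ and no root with $\operatorname{Re}t\ge0$. Its real linear and quadratic factors have positive coefficients, so every $\ell(b_j)$ is positive. As $\ell\le0$ on $\mathcal K$, the interval fails, which is a contradiction.

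Thus the disc of each survivor contains a knot, or a root of one of at most $T+1$ nonzero polynomials of degree at most $n+1$. A point lies in at most two discs of the same round. So there are at most $2T+2(n+1)(T+1)$ survivors. ∎

**Theorem 3.** For every $R$, Algorithm 2 solves $P_n$ to error $2^{-l}$ in time polynomial in $L$, $l$ and $\mathrm{fs}(R)$.

*Proof.* There are $O(\log(1/(\eta x_0)))=\mathrm{poly}(L,l)$ rounds. All linear programs have size $\mathrm{poly}(L,l)$, and Lemma 6 bounds their number.

Every $x\in[x_0,1]$ lies in a discarded interval. If that interval failed, then $\mathrm{val}(x)$ is less than the record plus $\epsilon$. If it was short, Lemma 1(a) at its right endpoint bounds $\mathrm{val}(x)$ by the record plus $\epsilon$. Lemma 1(b) covers $x<x_0$. ∎

### 4.1 Conditions for a Small Formula

The *audit graph* joins each resource to the targets it can inspect. We extend $\Gamma$ to denote neighborhoods in this graph.

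A graph has *Boolean-width* at most $b$ if its vertices can be placed at the leaves of a tree with internal degree three so that the following holds. For each side $X$ of each tree edge, the sets $\Gamma(Y)\setminus X$ with $Y\subseteq X$ take at most $2^b$ values. Bounded treewidth, clique-width and rank-width each imply bounded Boolean-width (Bui-Xuan et al. 2011).

**Lemma 7.**

(a) If a list $C$ of constraints of type (1) describes $\mathcal P$ within $[0,1]^n$, then $\mathrm{fs}(R)\le(n+1)|C|+1$.

(b) If the target sets of any two resources are nested or disjoint, then $\mathrm{fs}(R)=O(n)$.

(c) If deleting $d$ vertices from the audit graph leaves Boolean-width at most $b$, then $\mathrm{fs}(R)\le2^dn^{O(b+1)}$.

*Proof.* (a) Take the maximum of $0$ and the expressions $p(S)-|\Gamma(S)|$ in the list.

(b) Arrange the distinct nonempty target sets, together with the set of all targets, in a tree by inclusion. Let $k_X$ count the resources whose set is $X$. Let $X^\circ$ be the part of $X$ outside its children. Define
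$$\Phi_X=\max\Big(0,\ p(X^\circ)-k_X+\sum_{Y\text{ child of }X}\Phi_Y\Big).$$
The nodes that meet a target set $S$ form a family closed under ancestors. The root formula maximizes $\sum_X(p(X^\circ)-k_X)$ over such families. It therefore equals $\max_S(p(S)-|\Gamma(S)|)$.

(c) Give $t_i$ weight $p_i$ and each resource weight $1$. By (1), $p\in\mathcal P$ exactly when every independent set has weight at most $k$. It suffices to give a formula for the maximum weight.

First let $d=0$. Recursively split the decomposition tree into connected parts with at most three boundary edges.

- In a part with at most two boundary edges, cut an edge that leaves at most $3/4$ of the nodes on each side.
- In a part with three, take the node where the paths between the boundary edges meet, and cut its edges one at a time. This leaves a single node and parts with at most two boundary edges.

The recursion has depth $O(\log n)$.

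Let $X$ be the set of graph vertices in a part. Its complement is the union of at most three sides of tree edges. So the *trace* $\Gamma(Y)\setminus X$ of a set $Y\subseteq X$ takes at most $8^b$ values.

For each trace of an independent set, we build a formula for the heaviest independent $Y\subseteq X$ with that trace. Suppose $X$ splits into $X_1$ and $X_2$, and let $Y_i\subseteq X_i$. Whether an edge joins $Y_1$ to $Y_2$ depends only on their traces, as one sees by replacing one set at a time. Their traces also determine the trace of $Y_1\cup Y_2$. Each formula is thus a maximum of at most $64^b$ sums of two formulas from the next level. Its size is $(2\cdot64^b)^{O(\log n)}$.

For $d>0$, take the maximum over independent subsets of the deleted vertices. For each subset, add its weight and replace the weights of its neighbors by zero. ∎

**Where Do These Conditions Arise?** Part (a) recovers the main theorem of Blocki et al. (2015). Part (b) covers any organization chart, of any depth, in which each manager may audit everyone below her. Part (c) gives polynomial time for every fixed width, even after adding $O(\log n)$ auditors with arbitrary permissions.

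The gain over (a) is strict. Take $m$ departments, each with two targets and a local auditor, and add one central auditor. Each set $Y$ of at least two departments must have total coverage at most $|Y|+1$. None of these constraints is redundant: giving coverage $1+1/(|Y|-1)$ to each department in $Y$, and zero to the rest, violates only the constraint for $Y$. Every list therefore has at least $2^m-m-1$ constraints, whereas $\mathrm{fs}(R)=O(m)$.

## References

- Blocki, Christin, Datta, Procaccia, Sinha. 2013. Audit games. *IJCAI*.
- Blocki, Christin, Datta, Procaccia, Sinha. 2015. Audit games with multiple defender resources. *AAAI*; arXiv:1409.4503.
- Brent. 1974. The parallel evaluation of general arithmetic expressions. *J. ACM* 21.
- Brockett. 1991. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146.
- Bui-Xuan, Telle, Vatshelle. 2011. Boolean-width of graphs. *Theor. Comput. Sci.* 412.
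- Carstensen. 1983. Complexity of some parametric integer and network programming problems. *Math. Program.* 26.
- Conitzer, Sandholm. 2006. Computing the optimal strategy to commit to. *EC*.
- Das, Yu, Zhang. 2026. Optimally auditing adversarial agents. arXiv:2604.25085.
- Ebrahimi, Franceschetti. 2026. Strategic classification has a missing lever: audit risk. arXiv:2609.22534.
- Eppstein. 2015. The parametric closure problem. arXiv:1504.04073.
- Fernández-Baca, Slutzki. 1994. Parametric problems on graphs of bounded tree-width. *J. Algorithms* 16.
- Hammer, Hansen, Simeone. 1984. Roof duality, complementation and persistency in quadratic 0–1 optimization. *Math. Program.* 28.
- Impagliazzo, Paturi. 2001. On the complexity of k-SAT. *JCSS* 62.
- Koiran, Portier, Tavenas. 2015. A Wronskian approach to the real τ-conjecture. *J. Symb. Comput.* 68.
- Korzhyk, Conitzer, Parr. 2010. Complexity of computing optimal Stackelberg strategies in security resource allocation games. *AAAI*.
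- Krandick, Mehlhorn. 2006. New bounds for the Descartes method. *J. Symb. Comput.* 41.
- McCormick. 1976. Computability of global solutions to factorable nonconvex programs. *Math. Program.* 10.
- Rhys. 1970. A selection problem of shared fixed costs and network flows. *Manag. Sci.* 17.
- Roytwarf, Yomdin. 1997. Bernstein classes. *Ann. Inst. Fourier* 47.
- Titchmarsh. 1986. *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford.
- Vavasis. 1992. Approximation algorithms for indefinite quadratic programming. *Math. Program.* 57.
- Voorhoeve, van der Poorten. 1975. Wronskian determinants and the zeros of certain functions. *Indag. Math.* 37.

## Appendix: Missing Proofs

We prove Lemma 5. Notation here is independent of the main text. Spaces are finite-dimensional real vector spaces of real polynomials, and intervals may be single points.

The idea is that the $j$ levels below a gate involve, locally, a space of dimension at most $2^j$. We repeatedly halve $j$ and pay $2^{O(j)}$ each time. The product of these costs is only singly exponential in the depth.

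### A.1 Halving the Depth

Suppose that some intervals are called *small*, and that for $j=1,2,4,\dots$ some pairs $(V,I)$ of a space and an interval are called *$j$-good*. Both notions must pass to subintervals, and goodness must pass to subspaces. Suppose also that a constant $A\ge2$ satisfies two conditions.

- **(G1)** If $(V,I)$ is $1$-good and $0\ne f\in V$, then $A$ small intervals cover the zeros of $f$ in $I$.
- **(G2)** If the leaves of a formula of depth at most $j$ span $V$, and $(V,I)$ is $2j$-good, then $A^j$ subintervals $I'$ cover its knots in $I$. Each $I'$ is small or has $(V,I')$ $j$-good.

**Lemma 8.** Let $H$ be a power of two. If the leaves of a formula of depth at most $H$ span $V$, and $(V,J)$ is $H$-good, then $2(12A^3)^H$ small intervals cover its knots in $J$.

*Proof.* Add zeros to make the formula a complete tree of depth $H$. Let $T_h$ be the largest number of small intervals needed to cover the knots in $J$ of a node of height $h$. Put $T_h=0$ for $h\le0$.

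Fix a node $g$ of height $h\ge1$. Let $G_j$ be its descendants at distance $\min(j,h)$. If $I$ contains no knot of a node in $G_j$, these nodes agree near $I$ with polynomials. Call their span $V_j(I)$. Say that $I$ is *$j$-clean* if, in addition, $(V_j(I),I)$ is $j$-good.

For $j=H,H/2,\dots,1$, we cover the knots of $g$ in $J$ by $m_j$ intervals, each small or $j$-clean. We start with $J$ itself, so $m_H=1$.

Given the cover for $2j$, shrink its members to make them disjoint. Cover the knots of the nodes in $G_j$ by $2^jT_{h-j}$ small intervals, and remove these from the cover. At most $m_{2j}+2^jT_{h-j}$ intervals remain.

Each remaining interval $I$ that is not small lies in a $2j$-clean interval $I'$. At every point, a node of $G_j$ equals one of finitely many sums of nodes of $G_{2j}$. Hence $V_j(I)\subseteq V_{2j}(I')$. Apply (G2) on $I$ to the part of the formula between $g$ and $G_j$. Adding back the removed small intervals gives
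$$m_j\le A^jm_{2j}+(4A)^jT_{h-j}.$$

In a $1$-clean interval, any knots of $g$ are zeros of the nonzero difference of its children. By (G1) and the recurrence,
$$T_h\le A^H+\sum_{j\ge1}(4A^2)^jT_{h-j}.$$
Induction now gives $T_h\le2A^H(12A^2)^h$. ∎

### A.2 Counting Scales

Write $|f|_{c,r}$ for the maximum of $|f|$ on the complex disc $|z-c|\le r$. A space $V$ is *$N$-tame* on a bounded interval $I$ if
$$|f|_{c,2r}\le2^N|f|_{c,r}\qquad\text{for all }f\in V,\ c\in\bar I,\ 0<r\le4|I|.$$
By Hadamard's three-circles theorem, this inequality at one radius implies it at all smaller radii with the same center. By the maximum principle, polynomials of degree at most $D$ are $D$-tame everywhere.

Call $I\subseteq(0,\infty)$ *narrow* if $\sup I\le3\inf I$. Say that $V$ is *$(E,\eta)$-concentrated* on $I$ if every $f=\sum a_mz^m\in V$ satisfies
$$\sum_{m\notin E}|a_m|x^m\le\eta\sum_m|a_m|x^m\qquad\text{for all }x\in I.$$

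**Lemma 9.** Let $V$ be $(E,\eta)$-concentrated on $I$, with $|E|\le s$ and $s\ge1$. Let $0<\theta<1$. Then $I$ splits into $O(s^4/\theta^2)$ intervals. Each is narrow, or has $V$ $(E',\eta+\theta)$-concentrated on it for some $E'$ with $|E'|\le\dim V$.

*Proof.* Put $x=e^t$. Let $P(t)$ be the orthogonal projection onto the space of vectors $(a_me^{mt})_{m\in E}$ with $f\in V$. With $M=\mathrm{diag}(m)_{m\in E}$, differentiation gives $P'=MP+PM-2PMP$. Since $P_{mm}=\sum_{m'}P_{mm'}^2$, it follows that
$$P_{mm}'=2\sum_{m'}(m-m')P_{mm'}^2 .$$

For $u\in E$, put $S_u=\sum_{m\ge u}P_{mm}\in[0,s]$. Then
$$S_u'=2\sum_{m\ge u>m'}(m-m')P_{mm'}^2\ge0,\qquad \sum_uS_u'\ge\sum_mP_{mm}(1-P_{mm}).$$

Let $\kappa=\theta^2/(4s^2)$. Split $I$ into $O(s^2/\kappa)$ parts, on each of which every $S_u$ varies by at most $\kappa$. Every $P_{mm}$ then also varies by at most $\kappa$ on a part.

On a part that is not narrow, $t$ ranges over an interval longer than $1$. So at some $t_0$ we have $\sum_mP_{mm}(1-P_{mm})\le s\kappa$. Put $E'=\{m:P_{mm}(t_0)>1/2\}$. At $t_0$,
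$$\sum_{m\in E'}(1-P_{mm})+\sum_{m\in E\setminus E'}P_{mm}\le2s\kappa<1 .$$
Hence $|E'|\le\operatorname{tr}P\le\dim V$. Moreover, $\sum_{E\setminus E'}P_{mm}\le3s\kappa$ throughout the part.

A vector $v$ in the range of $P$ satisfies $|v_m|\le\sqrt{P_{mm}}\,\|v\|_1$. By Cauchy–Schwarz,
$$\sum_{E\setminus E'}|v_m|\le\sqrt{3s^2\kappa}\,\|v\|_1\le\theta\|v\|_1 .\qquad ∎$$

**Lemma 10.** Suppose the leaves of a formula of depth at most $j$, where $j\ge1$, span a space that is $3\cdot16^j$-tame on $I$. Let $c\in\bar I$. Then its knots in $I\setminus\{c\}$ are covered by $2^{O(j)}$ intervals $I'$ with $|I'|\le2\operatorname{dist}(I',c)$.

*Proof.* By translation and reflection, it suffices to take $c=0$ and treat $J=(0,|I|]$. We apply Lemma 8 with "small" meaning narrow. Here "$i$-good" means $(E,2^{-i-2})$-concentrated for some $E$ with $|E|\le2^i$.

Lemma 9 with $\theta=2^{-i-3}$ gives (G2). For (G1), apply Lemma 9 to the span of $f$ with $\theta=1/8$. On a part that is not narrow, one monomial carries at least $3/4$ of $\sum|a_m|x^m$, so $f$ has no zero there.

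Take a power of two $H\in[8j,16j)$ and put $N=3\cdot16^j$. Then $2^H\ge N+H+3$. For $x\in J$, Cauchy's estimate and tameness give
$$\sum_{m\ge2^H}|a_m|x^m\le2^{1-2^H}|f|_{0,2x}\le2^{N+1-2^H}|f|_{0,x}\le2^{-H-2}\sum_m|a_m|x^m .$$
So the span of the leaves is $H$-good on $J$, and Lemma 8 applies. ∎

### A.3 Localizing by Wronskians

**Lemma 11.** Let $V$ be $N$-tame on $[-1/2,1/2]$, where $N$ is an integer and $1\le d=\dim V\le N$. Let $W$ be the Wronskian of a basis. Then some $\rho\in(0,1/4)$ satisfies $W(\rho)\ne0$ and $|W|_{0,7}\le2^{O(N^6)}|W(\rho)|$.

*Proof.* For a set $E$ of $d$ exponents, let $M_E$ be the corresponding minor of the coefficient matrix of a basis. Let $\Sigma E$ be the sum of the exponents. Call $E$ *optimal at $r$* if it maximizes $|M_E|r^{\Sigma E}$. In that case Cramer's rule gives a basis, depending only on $E$, of the form
$$f_e=z^e+\sum_{m\notin E}a_{e,m}z^m\quad(e\in E),\qquad |a_{e,m}|\le r^{e-m}.$$
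For $r\le1$,
$$(2r)^e\le|f_e|_{0,2r}\le4^N|f_e|_{0,r/2}\le2\cdot4^Nr^e .$$
Hence $e\le3N$ and $\Sigma E\le3N^2$.

Put $\lambda=2^{10N^2}$. Among the radii $\lambda^{-2t}$ with $t=0,\dots,3N^2+1$, two have optimal sets with the same sum. One set $E$ is then optimal at both. Let $\rho$ be the larger radius divided by $\lambda$. Using the larger radius for $m>e$ and the smaller for $m<e$, we get
$$|a_{e,m}|\rho^{m-e}\le\lambda^{-|m-e|}.$$
So $g_e(z)=\rho^{-e}f_e(\rho z)$ satisfies $|g_e-z^e|_{0,2}\le8^{N+1}/\lambda$.

The determinant $w(z)=\det(g_e^{(i)}(z)/i!)_{e\in E,\,0\le i<d}$ is a constant multiple of $W(\rho z)$. By Cauchy's estimate, its entries at $z=1$ are within $8^{N+1}/\lambda$ of $\binom ei\le8^N$. The determinant $\det\binom ei$ is a nonzero integer, by Vandermonde's formula. The perturbation changes it by at most
$$d!\,8^{Nd}\big((1+8/\lambda)^d-1\big)\le1/2 .$$
Thus $|w(1)|\ge1/2$.

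Finally, $|g_e|_{0,1}\le2$, so tameness gives $|g_e|_{0,8/\rho}\le2(8/\rho)^N$. Cauchy's estimate yields $|w|_{0,7/\rho}\le d!\,(2(8/\rho)^N)^d$. This is $2^{O(N^6)}$, because $\log(1/\rho)=O(N^4)$. ∎

We use the following consequence of Jensen's formula and Landau's lemma (Titchmarsh 1986, §3.9, Lemma α). Suppose $|W|_{c,r}\le e^M|W(c)|$, where $W(c)\ne0$ and $M>1$. Then $W$ has $O(M)$ zeros $\zeta$ in $|z-c|\le r/2$, counted with multiplicity, and
$$\Big|\frac{W'}{W}(z)-\sum_\zeta\frac1{z-\zeta}\Big|=O(M/r)\qquad\text{for }|z-c|\le r/4 .$$

**Lemma 12.** Let $V$ be $N$-tame on $I$, where $N$ is an integer, $|I|>0$ and $1\le d=\dim V\le N$. There are an integer $Q=O(N^7)$ and a set $Z\subseteq\bar I$ of at most $Q$ points, including the endpoints, with the following property. The space $V$ is $3d^2$-tame on every $I'\subseteq I$ with $|I'|\le\operatorname{dist}(I',Z)/Q$.

*Proof.* Rescale so that $\bar I=[-1/2,1/2]$. Fix a basis $f_1,\dots,f_d$. Let $W_i$ be the Wronskian of $f_1,\dots,f_i$, and put $W_0=1$. Apply Lemma 11 to each $W_i$, and then the quoted estimate with center $\rho$ and radius $6$. Let $Z$ consist of the endpoints and, for each zero obtained, the nearest point of $\bar I$.

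Take $c\in\bar I$ with $\tau=\operatorname{dist}(c,Z)>0$. All those zeros are at distance at least $\tau$ from $c$. Hence $|W_i'/W_i|=O(N^6/\tau)$ on $|z-c|\le\tau/2$. Choose $Q\ge16$ large enough and put $r=8\tau/Q$. Then the functions
$$\alpha_i=W_i'/W_i-W_{i-1}'/W_{i-1}$$
are analytic and bounded by $1/r$ on $|z-c|\le r$.

For $f\in V$, define $y_0=f$ and $y_i=y_{i-1}'-\alpha_iy_{i-1}$. By the Frobenius factorization, $y_i=\mathrm{Wr}(f_1,\dots,f_i,f)/W_i$. In particular $y_d=0$.

The vector $Y=(r^iy_i)_{0\le i<d}$ therefore satisfies $\|Y'\|_\infty\le(2/r)\|Y\|_\infty$ on the disc. Gronwall's inequality gives $|f|_{c,r}\le e^2\|Y(c)\|_\infty$.

Now apply Cauchy's estimate repeatedly, starting at radius $r/2$ and shrinking by $r/(2d)$ each time. This gives $r^i|y_i(c)|\le(2d+1)^i|f|_{c,r/2}$. Hence
$$|f|_{c,r}\le e^2(2d+1)^{d-1}|f|_{c,r/2}\le2^{3d^2}|f|_{c,r/2}.$$
For $c\in\bar I'$ we have $r/2\ge4|I'|$. The three-circles theorem completes the proof. ∎

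### A.4 Proof of Lemma 5

We first balance the formula, following Brent (1974). Choose a subformula $g$ containing between one third and two thirds of the leaves. By distributivity, the whole formula equals $\max(F_1+g,F_2)$, where $F_1$ and $F_2$ each use the remaining leaves at most once. Either of them may be absent. Recursion gives depth $O(\log s)$. Choose a power of two $H=O(\log(s+D+1))$ that bounds the depth and satisfies $D\le3\cdot4^H$.

We apply Lemma 8 with "small" meaning a single point and "$j$-good" meaning $3\cdot4^j$-tame. The leaves are $H$-good on every bounded interval. It remains to check (G1) and (G2).

For (G1), rescale so that $\bar I=[-1/2,1/2]$. Choose $z_0$ in the unit disc with $|f(z_0)|=|f|_{0,1}$. Since $f$ is $12$-tame, $|f|_{z_0,7}\le|f|_{0,8}\le2^{36}|f(z_0)|$. By Jensen's formula, $f$ has at most $36$ zeros in $I$.

For (G2), the space $V$ has dimension $d\le2^j$ and is $3\cdot16^j$-tame on $I$. The cases $d=0$ and $|I|=0$ are trivial. Otherwise take $Z$ and $Q=2^{O(j)}$ from Lemma 12. The points of $Z$ are small.

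Split each gap of $Z$ at its midpoint. In each half, apply Lemma 10 with $c$ the adjacent point of $Z$. The knots in that half are covered by $2^{O(j)}$ subintervals $I'$ with $|I'|\le2\operatorname{dist}(I',Z)$. Cut each of these into $2Q$ equal parts. By Lemma 12, $V$ is $3\cdot4^j$-tame on every part. The total number of points and parts is $2^{O(j)}$, which proves (G2).

Lemma 8 now bounds the number of knots by $2^{O(H)}=(s+D)^{O(1)}$. ∎
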